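# An Accelerated Kaczmarz Algorithm That Uses Only Greedy Rows and Linear Memory for Consistent Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a consistent $m\times n$ linear system with unit rows and full column rank, the maximal residual Kaczmarz algorithm reduces the squared error by a factor $\varepsilon$ in $O(\sigma_\infty^{-2}\ln(1/\varepsilon))$ steps, where $\sigma_\infty=\min_{\|u\|_2=1}\|Au\|_\infty$. We construct a randomized momentum algorithm that also sees only rows of maximal residual and stores only $O(n)$ numbers. In exact arithmetic and with a suitable cycle length, it achieves this reduction in expectation in $O\big((n+\sigma_\infty^{-1}\sqrt{n\ln(4n/\sigma_\infty)})\ln(1/\varepsilon)\big)$ row steps, independently of $m$. The expected number of greedy queries is larger by one logarithmic factor. A variant that keeps the residual vector and one direction per cycle has a bound never larger in order than that of the accelerated randomized Kaczmarz algorithm, and polynomially smaller on some systems. We also show that the estimate stated for the accelerated greedy randomized Kaczmarz (AGRK) algorithm is false.**

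***Index Terms*—consistent linear systems, greedy Kaczmarz, acceleration, limited memory, convergence rate.**

## I. Introduction

This paper concerns row-action methods for a consistent linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank and its rows $A^{(i)}$ have Euclidean norm one. Let $x_*$ be the solution and $\sigma_1\le\dots\le\sigma_n$ the singular values of $A$. Put

$$\rho(y)=\|Ay-b\|_\infty,\qquad \sigma_\infty=\min_{\|u\|_2=1}\|Au\|_\infty ,$$

so that $\sigma_1/\sqrt m\le\sigma_\infty\le\min\{\sigma_1,1\}$. The step counts in this section refer to halving the expected squared error.

The randomized Kaczmarz algorithm [1] needs $O(m/\sigma_1^2)$ steps. The maximal residual (MR) algorithm [2] projects onto the most violated equation and needs $O(1/\sigma_\infty^2)$ steps [3]. Bai and Wu [4] randomized the greedy choice in their greedy randomized Kaczmarz (GRK) algorithm. Su et al. [5], [6] analyzed momentum and inertial versions of it, without obtaining a square-root improvement.

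Such an improvement is known when rows are sampled from a fixed distribution. The accelerated randomized Kaczmarz (ARK) algorithm [7], [8] needs $O(m/\sigma_1)$ steps; see [9], [10] for other distributions. Greedy selection is harder to accelerate. Lu, Freund and Mirrokni [11] recover the randomized rate for coordinate descent by using a uniformly random coordinate in the momentum update, and their fully greedy method needs an additional hypothesis. Liu, Liu and Zhang [12] combined GRK with Nesterov's scheme. Their main theorem states a rate for this AGRK algorithm that involves only the greedy submatrices, but it fails already for $m=n=2$ (Section IV-A).

We prove an accelerated rate, independent of $m$, for a different momentum scheme, which we call the thermal greedy Kaczmarz (TGK) algorithm. Its *plain* variant has the same access to (1) as MR and the same order of storage. With a suitable cycle length it needs

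$$O\Big(n+\frac{\sqrt{n\ln(4n/\sigma_\infty)}}{\sigma_\infty}\Big)$$

row steps. To our knowledge, no bound with nearly linear dependence on $1/\sigma_\infty$ and a factor of only $\sqrt n$ was known under these restrictions. A *shifted* variant uses the whole residual and replaces the logarithm by $\ln(2em/n)$ when $\sigma_\infty\ge e^{-n}$. If one direction per cycle is stored, small outlying singular values enter either bound only through their logarithms.

Several ingredients are borrowed. The inner dynamics is a bouncy particle process [13] whose normal velocity is redrawn at each event, as in forward event-chain sampling [14] and in billiards with heated walls [15]. Steinerberger [16] solved linear systems by averaging reflected iterates. Error minimization over computed directions appears in [17], [18]. The treatment of small singular values is modeled on conjugate gradient bounds [19], [20]. Our contribution is the use of this dynamics as a Kaczmarz iteration, with a finite-time analysis that requires no mixing.

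Section II describes the algorithm and Section III proves its convergence. Section IV contains the counterexample and comparisons, and Section V concludes.

## II. The TGK algorithm

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_B^2=u^TBu$, $t_+=\max\{t,0\}$, and $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$. For $q\in\mathbb R^m$, let $i$ be the first index maximizing $|q^{(i)}|$ and set

$$a(q)=\operatorname{sign}(q^{(i)})\,(A^{(i)})^T,\qquad \operatorname{sign}(0)=1 .$$

A *greedy query* at $y$ returns $\rho(y)$ and $a=a(Ay-b)$. It therefore also reveals $\langle a,x_*\rangle=\langle a,y\rangle-\rho(y)$. A *row step* adds a multiple of one row to an iterate. Arithmetic is exact throughout.

**Algorithm 1** MR algorithm [2]

**Require:** $x^{(0)}$.

1. For $k=0,1,\dots$, set $x^{(k+1)}=x^{(k)}-\rho(x^{(k)})\,a(Ax^{(k)}-b)$.

Each such step decreases the squared error by $\rho(x^{(k)})^2$.

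The two variants of TGK differ only in a random offset $q_0$ and a number $d_N$:

- **Plain:** $q_0=Az_0$ with $z_0$ uniform on $\big(-\frac1{2\sqrt n},\frac1{2\sqrt n}\big)^n$, and $d_N=n\ln(4N)$.
- **Shifted:** $q_0$ uniform on $(-\frac12,\frac12)^m$, and $d_N=n\ln(2em/n)+\ln N$.

In both cases $\|q_0\|_\infty\le\frac12$. Define

$$V(q)=N(\|q\|_\infty-1)_+,\qquad D(q,w)=N\langle a(q),w\rangle\,\mathbf 1\{\|q\|_\infty>1\}.$$

The function $h\mapsto V(q+hAw)$ is convex, and $D(q+hAw,w)$ is a subgradient of it at $h$.

**Algorithm 2** Thermal run

**Require:** $x\ne x_*$, $\delta\ge\rho(x)$ and an integer $N\ge2n$.

1. Set $d=d_N$, $\tau=\delta/(4\sqrt d)$, $S=N/(\delta\sqrt d)$ and $s_0=0$.
2. Draw $q_0$, and set $v_0=x+\tau\chi$ with $\chi$ standard Gaussian in $\mathbb R^n$.
3. For $k=0,\dots,N-1$, perform steps 4–6.
4. (*Flight*) With $r_k=Av_k-b$, let $h_k$ be the first point of a Poisson process on $(0,\infty)$ with rate $\lambda_k(h)=D(q_k+hr_k,\,v_k-x_*)_+$. If $s_k+h_k\ge S$, replace $h_k$ by $S-s_k$ and go to step 7.
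5. Set $s_{k+1}=s_k+h_k$, $q_{k+1}=q_k+h_kr_k$ and $a_k=a(q_{k+1})$.
6. (*Row step*) Draw $\xi_k>0$ with density $\xi e^{-\xi^2/2}$ and set
$$v_{k+1}=v_k-\big(\langle a_k,v_k-x_*\rangle+\tau\xi_k\big)a_k. \tag{2}$$
7. Let $K\le N$ be the number of row steps made. Summing over all flights, set $s=\sum h_k$ and $\bar v=s^{-1}\sum h_kv_k$. Return $c_1=v_K-v_0$ and $c_2=\bar v-v_0$.

Every draw uses fresh randomness. The inner product in (2) is a signed entry of $r_k$, so (2) is a Kaczmarz projection with a random overshoot.

The plain variant never forms a vector of length $m$. For $k\ge1$ we have $q_k=s_k(Ay_k-b)$, where $y_k=(z_0+\sum_{j<k}h_jv_j)/s_k$ obeys the momentum recursion

$$y_{k+1}=\alpha_kv_k+(1-\alpha_k)y_k,\qquad \alpha_k=h_k/s_{k+1}.$$

Thus $a_k$ is a row of maximal residual at $y_{k+1}$. In the same way, one greedy query evaluates $\lambda_k(h)$ for any $h>0$.

The vectors $c_1,c_2$ are linear combinations of rows. With each such vector $c$ we carry the scalar $\langle c,x_*\rangle$, which makes the projections below computable.

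**Algorithm 3** TGK algorithm

**Require:** $x_0$ and integer levels $\ell_0,\ell_1,\dots\ge0$, fixed in advance. For $j=0,1,\dots$, perform the following cycle.

1. If $\rho(x_j)=0$, stop. All later iterates equal $x_*$.
2. Make $n$ MR steps from $x^{(0)}=x_j$. Let $\hat x$ minimize $\rho$ among $x^{(0)},\dots,x^{(n-1)}$, and set $g=P_{\operatorname{span}\{x^{(n)}-x_j,\ \hat x-x_j\}}(x_j-x_*)$.
3. For $l=1,\dots,\ell_j$, call Algorithm 2 with $(x,\delta,N)=(x_j,\|g\|,2^ln)$ and replace $g$ by $P_{\operatorname{span}\{g,c_1,c_2\}}(x_j-x_*)$.
4. Put $g_j=g$. *Without recycling*, set $x_{j+1}=x_j-g_j$. *With recycling*, set $x_{j+1}=x_j-P_{\operatorname{span}\{g_0,\dots,g_j\}}(x_j-x_*)$.

A cycle of level $\ell$ makes fewer than $2^{\ell+1}n$ row steps. The plain variant without recycling stores $O(n)$ numbers, and recycling adds one vector per cycle.

If $r_k$ is maintained, a flight can be drawn in $O(m)$ operations in either variant. One minimizes $V$ along the ray, which is a two-variable linear program [21], and finds by a ratio test where $V$ has risen above this minimum by a standard exponential variable. With $AA^T$ stored, a row step then costs $O(m)$ operations, as in GRK. The $O(mn)$ overhead of a run or cycle, including recycling, is covered by its allowance of at least $n$ row steps.

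## III. Convergence analysis

Call a positive definite matrix $M$ *admissible* if $\|u\|_M\le\|Au\|_\infty$ for all $u$. Examples are $\sigma_\infty^2I$, $A^TA/m$, and every nonsingular $A^T\operatorname{diag}(p)A$ with $p$ a probability vector. The algorithm does not use $M$. Put

$$\beta_N=3000\sqrt{d_N}/N .$$

**Theorem 1.** *Consider either variant of TGK for (1), with any $x_0$. Fix $\ell\ge0$, let $N=2^\ell n$, and let $T$ be the number of indices $j<t$ with $\ell_j\ge\ell$.*

*(a) With or without recycling,*

$$\mathbb E\|x_t-x_*\|^2\le\Big(1-\frac1{100}\min\Big\{1,\frac{\sigma_\infty^2}{\beta_N^2}\Big\}\Big)^T\|x_0-x_*\|^2 .$$

*(b) With recycling, for every admissible $M$ with eigenvalues $\mu_1,\dots,\mu_n$,*

$$\mathbb E\|x_t-x_*\|^2\le\Big(\frac{401}{402}\Big)^T\prod_{i=1}^n\max\Big\{1,\frac{\beta_N^2}{\mu_i}\Big\}\,\|x_0-x_*\|^2 .$$

*(c) In the plain variant, a cycle of level $\ell$ can be carried out with $O(N\ln(2N))$ greedy queries in expectation and no other access to (1).*

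**Corollary 1.** *Let $0<\beta\le1$, $0<\varepsilon\le\frac12$, and $L=\sum_i(\ln(\beta^2/\mu_i))_+$ for an admissible $M$. Put $\hat d=n\ln(4n/\beta)$ in the plain variant and $\hat d=n\ln(2em/n)+\ln(1/\beta)$ in the shifted variant. With recycling and a constant level determined by $\beta$ and the dimensions, TGK attains $\mathbb E\|x_t-x_*\|^2\le\varepsilon\|x_0-x_*\|^2$ within*

$$\mathcal K=O\Big(\Big(n+\frac{\sqrt{\hat d}}{\beta}\Big)\Big(L+\ln\frac1\varepsilon\Big)\Big) \tag{3}$$

*row steps. The plain variant uses $O(\mathcal K\ln(4n/\beta))$ greedy queries in expectation. If $\beta\le\sigma_\infty$, then (3) holds with $L=0$ and without recycling. A single schedule of levels, independent of all data, achieves these accuracies within $O(\mathcal K\ln(2\mathcal K))$ row steps. All implied constants are absolute.*

The proof rests on four lemmas and a proposition. The first three lemmas concern one thermal run with fixed input. We write

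$$e=x-x_*,\qquad w_k=v_k-x_*,\qquad p_k=v_k-x ,$$

and use $\exp$ for the exponential function in this section, apart from the constant $2em/n$.

For the analysis, let the run continue indefinitely, ignoring both stopping rules. Almost surely $w_k\neq0$, every flight is finite, and

$$\|q_{k+1}\|_\infty>1,\qquad\langle a_k,w_k\rangle>0. \tag{4}$$

The integrated rates $\theta_k=\int_0^{h_k}\lambda_k$ are independent standard exponential variables, independent of the $\xi_k$. Let $\bar\theta$ and $\bar\xi$ be the means of the first $N$ of each. During flight $k$, $V$ rises by at most $\theta_k$. Since $V(q_0)=0$, every point $q$ on the first $N$ flights satisfies

$$\|q\|_\infty\le1+\bar\theta. \tag{5}$$

**Lemma 1.** *In the plain variant, each of the first $N$ flights can be sampled exactly with $O(\ln N)$ greedy queries in expectation.*

*Proof:* Put $\lambda=\lambda_k$, $\Lambda=\rho(v_k)$ and $G=\max\{1,\|q_k\|_\infty\}$. The rate $\lambda$ is nondecreasing and at most $N\Lambda$. Start with $h=0$ and $\eta=2G/\Lambda$, and repeat the following round.

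- If $\eta\lambda(h+\eta)>1$, halve $\eta$.
- Otherwise draw a standard exponential $\omega$ and increase $h$ by $\eta\min\{\omega,1\}$. If $\omega<1$, accept the new $h$ with probability $\eta\lambda(h)$.

This is Poisson thinning [22] with the valid bound $1/\eta$ on each window, so the accepted point has the required law. A round uses at most two queries.

Whenever a value of $\eta$ first comes into use, $\lambda(h+2\eta)\ge1/(2\eta)$. After a halving, this follows from the test just made. Initially it follows from convexity and $\|q_k+2\eta r_k\|_\infty\ge3G$. Hence, after two rounds with $\omega\ge1$, each further round with this $\eta$ either halves it or accepts with probability at least $(1-\exp(-1))/2$. Each value of $\eta$ therefore takes $O(1)$ rounds in expectation.

No halving occurs once $\eta\le1/(N\Lambda)$, so $O(\ln(2NG))$ values are used. Finally, $\mathbb EG\le2$ by (5), and Jensen's inequality applies. ∎

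Let $\mathcal E=\mathbb R^m$ in the shifted variant. In the plain variant let $\mathcal E=\operatorname{range}(A)$, with the measure $dq=dz$ for $q=Az$. Let $\mathcal C\subset\mathcal E$ be the set on which $q_0$ is uniform. Put $\varphi(w)=\exp(-\|w\|^2/(2\tau^2))$ and define measures on $\mathcal E\times\mathbb R^n\times(0,\infty)$ by

$$d\nu_\pm=(\pm D(q,w))_+\exp(-V(q))\,\varphi(w)\,dq\,dw\,dt .$$

**Lemma 2.** *For every measurable $F\ge0$,*

$$\mathbb E\Big[\frac{\varphi(w_0)}{\varphi(p_0)}\sum_{k\ge1}F(q_k,w_k,s_k)\Big]\le\frac{1}{(2\pi\tau^2)^{n/2}|\mathcal C|}\int F\,d\nu_- .$$

*Proof:* Start the process at time $0$ from the measure $\pi_0=\mathbf 1_{\mathcal C}(q)\varphi(w)\,dq\,dw$, and let $\pi_k$ be the resulting measure of $(q_k,w_k,s_k)$. The actual initial density is $\mathbf 1_{\mathcal C}(q)\varphi(w-e)/((2\pi\tau^2)^{n/2}|\mathcal C|)$. It therefore suffices to prove $\sum_{k\ge1}\pi_k\le\nu_-$.

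First consider a flight, with $w\ne0$ fixed. The shear $(q,t)\mapsto(q+tAw,t)$ preserves $dq\,dt$, so we may work on one line $\{(q+tAw,t):t\ge0\}$ at a time. Let $f(t)=V(q+tAw)$, and let $t_*$ be its largest minimizer on $[0,\infty)$. Apart from the factor $\varphi(w)$, the mass of $\nu_-$ on this line is

$$\int_0^{t_*}(-f')\exp(-f)\,dt=\exp(-f(t_*))-\exp(-f(0)).$$

The mass of $\pi_0$ is at most $\exp(-f(0))$, because $V=0$ on $\mathcal C$. All this mass lies in $[0,t_*]$. A flight starting anywhere in that interval ends at a time with density $f'(t)\exp(f(t_*)-f(t))$ on $t>t_*$. Thus a flight sends $\pi_0+\nu_-$ to a measure bounded by $\nu_+$.

Next consider a row step at fixed $(q,t)$. Write $w=w'+\zeta a(q)$ with $w'\perp a(q)$. Under $\nu_+$, the component $\zeta$ has density proportional to $\zeta_+\exp(-\zeta^2/(2\tau^2))$. Step (2) keeps $w'$ and replaces $\zeta$ by $-\tau\xi$, which has the mirror image of that law. Hence a row step sends $\nu_+$ to $\nu_-$.

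Consequently $\pi_1+\dots+\pi_k\le\nu_-$ implies $\pi_1+\dots+\pi_{k+1}\le\nu_-$. Induction from the empty sum completes the proof. ∎

Now return to the stopped run and set

$$R^2=\max\Big\{\|p_K\|^2,\ \frac1s\sum_kh_k\|p_k\|^2\Big\}.$$

The next lemma shows that the noise injected by (2) does not accumulate. Its proof is an exponential-moment argument in the spirit of Jarzynski's identity [23].

**Lemma 3.** *There is a random variable $X\ge0$ with $(\mathbb EX^2)^{1/2}\le1.2$ such that $\|p_0\|^2\le X\delta^2$ and*

$$\|p_k\|^2+4\langle e,p_k-p_0\rangle\le X\delta^2+R^2/8,\qquad0\le k\le K. \tag{6}$$

*Proof:* Note that $d\ge2$. We first choose a weight $\psi(q,t)\in[0,1]$ and a number $\Gamma\ge1$ such that

$$\int_{\mathcal E}\psi(q,t)\exp(-V(q))\,dq\le\Gamma|\mathcal C|\quad\text{for all }t. \tag{7}$$

In the plain variant take $\psi(Az,t)=\exp(-\|z-te\|^2/N^2)$. Since $|\mathcal C|=n^{-n/2}$, (7) holds with $\Gamma=(\pi nN^2)^{n/2}$.

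In the shifted variant let $\psi$ be the indicator of $\Omega=\mathcal C+\operatorname{range}(A)$, which contains every $q_k$. Put $H=(2em/n)^n$. For $j\ge1$, the cube $Q_j=(2j+1)\mathcal C$ is tiled, up to a null set, by the cubes $\mathcal C+c$ with $c\in\{-j,\dots,j\}^m$. For $u\in\mathcal C$, we have $u+c\in\Omega$ exactly when $u+\operatorname{range}(A)$ meets $\mathcal C-c$.

These open cubes lie in distinct regions of an arrangement of $2jm$ hyperplanes. An $n$-dimensional affine space meets at most $\sum_{i\le n}\binom{2jm}{i}\le j^nH$ such regions. Integrating over $u$ gives $|\Omega\cap Q_j|\le j^nH$. For $j\ge2$ we have $V\ge N(j-\frac32)\ge n(2j-3)$ outside $Q_{j-1}$. The integral in (7) is therefore at most

$$H\Big(1+\sum_{j\ge2}\big(j\exp(3-2j)\big)^n\Big)\le2H,$$

and we take $\Gamma=2H$.

Let $Y_k$ be the left side of (6) divided by $4\tau^2$. Since $w_k=e+p_k$,

$$\exp(Y_k)=\frac{\varphi(w_0)}{\varphi(p_0)}\cdot\frac{\exp(-\|p_k\|^2/(4\tau^2))}{\varphi(w_k)}.$$

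Apply Lemma 2 with

$$F(q,w,t)=\mathbf 1\{t\le S\}\,\psi(q,t)\,\frac{\exp(-\|w-e\|^2/(4\tau^2))}{\varphi(w)} .$$

Because $|\langle a(q),e\rangle|\le\rho(x)\le\delta$,

$$\int|D(q,w)|\exp\Big(-\frac{\|w-e\|^2}{4\tau^2}\Big)dw\le N(\delta+2\tau)(4\pi\tau^2)^{n/2}.$$

Also $S(\delta+2\tau)\le N$. Together with (7), this yields

$$\mathbb E\sum_{k=1}^K\psi(q_k,s_k)\exp(Y_k)\le2^{n/2}N^2\Gamma .$$

Moreover, $\mathbb E\exp(Y_0)=\mathbb E\exp(\|\chi\|^2/4)=2^{n/2}$. Let $Z$ be the maximum of $Y_0$ and the numbers $Y_k+\ln\psi(q_k,s_k)$, $1\le k\le K$. Then $Z\ge0$ and

$$\mathbb E\exp(Z+1)\le6\cdot2^{n/2}N^2\Gamma\le\exp(4d).$$

Indeed, the middle term is at most $6N^2(\pi N^3)^{n/2}\le(4N)^{4n}$ in the plain variant, and at most $H^4N^4$ in the shifted variant.

Put $X=(Z+1)/(4d)$. The inequality $u_+^2\le2\exp(u)$, with $u=Z+1-4d$, gives $(\mathbb EX^2)^{1/2}\le1+\sqrt2/(4d)\le1.2$. Since $4\tau^2=\delta^2/(4d)$, we have $\|p_0\|^2=4\tau^2Y_0\le X\delta^2$, which also gives (6) for $k=0$.

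For $k\ge1$, $\ln\psi(q_k,s_k)=0$ in the shifted variant. In the plain variant,

$$-\ln\psi(q_k,s_k)=\frac{\|z_0+\sum_{j<k}h_jp_j\|^2}{N^2}\le\frac{(\frac12+SR)^2}{N^2}\le1+\frac{2R^2}{\delta^2d}.$$

In both cases $4\tau^2Y_k\le X\delta^2+R^2/(2d^2)$, which proves (6). ∎

The last lemma is deterministic and is needed only for part (b).

**Lemma 4.** *Let $e_0,\dots,e_t\in\mathbb R^n$. Suppose that, for each $j<t$, the vector $e_j-e_{j+1}$ has length $\Delta_j>0$ and is orthogonal to $e_{j+1},\dots,e_t$. If $0\prec B\preceq I$ and $\gamma_j\ge0$, then*

$$\|e_t\|\le\frac{\|e_0\|}{\det B}\prod_{j<t}\frac{1+\gamma_j^2\|e_j\|_B^2/\Delta_j^2}{1+\gamma_j}.$$

*Proof:* Set $G_t=I$, $G_j=G_{j+1}+\gamma_j^2e_je_j^T/\Delta_j^2$, and $f_j=e_j^TG_j^{-1}e_j$. The matrix $G_{j+1}$ fixes $e_j-e_{j+1}$. With $u=f_{j+1}/\Delta_j^2$, it follows that $e_j^TG_{j+1}^{-1}e_j=\Delta_j^2(1+u)$. The rank-one update formulas give

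$$F_j:=\frac{\det G_j}{\det G_{j+1}}=1+\gamma_j^2(1+u),\qquad F_jf_j=\Delta_j^2(1+u).$$

Since $1+\gamma_j^2u^2\ge2\gamma_ju$,

$$F_j^2f_j=\Delta_j^2\big(1+u+\gamma_j^2(1+u)^2\big)\ge(1+\gamma_j)^2f_{j+1}.$$

Chaining these inequalities, with $f_t=\|e_t\|^2$ and $f_0\le\|e_0\|^2$, gives

$$\|e_t\|\le\|e_0\|\det G_0\Big/\prod_{j<t}(1+\gamma_j).$$

Let $C$ have columns $\gamma_jB^{1/2}e_j/\Delta_j$. Then

$$\det B\,\det G_0=\det(B+CC^T)\le\det(I+C^TC),$$

and Hadamard's inequality completes the proof. ∎

We measure the progress of a cycle against

$$\Phi_N(x)=\min_y\big\{\|y-x\|+\rho(y)/\beta_N\big\}.$$

**Proposition 1.** *Suppose a cycle of level at least $\ell$ starts at $x\ne x_*$, and let $N=2^\ell n$. Conditionally on the earlier cycles, its final direction $g$ satisfies $\mathbb E[\Phi_N(x)^2/\|g\|^2]\le100$.*

*Proof:* We first examine one thermal run of any length $N\ge 2n$. Let $\delta$ and $\delta'\ge\delta$ be the values of $\|g\|$ before and after it. By construction,

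$$|\langle e,c\rangle|\le\delta'\|c\|\quad\text{for }c\in\operatorname{span}\{c_1,c_2\}. \tag{8}$$

Both $c_1$ and $c_2$ have norm at most $R+\sqrt X\delta'$. Use (6) once with $k=K$ and once averaged with the weights $h_k/s$. With (8), this gives

$$\tfrac78R^2\le X\delta'^2+4\delta'(R+\sqrt X\delta').$$

Put $U=5+\frac32\sqrt X$. The function $\frac78u^2-4u$ increases for $u\ge5$ and exceeds $X+4\sqrt X$ at $u=U$. Hence

$$\|\bar v-x\|\le R\le U\delta',\qquad(\mathbb EU^4)^{1/4}\le7. \tag{9}$$

Next we bound $s$ from below. If $K<N$, then $1/s=\delta\sqrt d/N$. Suppose that $K=N$. By (2) and (4), $w_k-w_{k+1}=J_ka_k$ with $J_k\ge\tau\xi_k$. Since $A\sum_{j\le k}h_jw_j=q_{k+1}-q_0$,

$$\Big\langle\sum_{j\le k}h_jw_j,\,a_k\Big\rangle\ge\|q_{k+1}\|_\infty-\|q_0\|_\infty\ge\frac12 .$$

Multiply by $J_k$, sum over $k<N$, and exchange the sums. This is the virial argument of mechanics, and it gives

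$$\begin{aligned}\tfrac12\tau N\bar\xi&\le\sum_{j<N}h_j\langle w_j,w_j-w_N\rangle\\&=s\langle e,c_2-c_1\rangle+\sum_{j<N}h_j\|p_j\|^2-s\langle\bar v-x,p_N\rangle\\&\le2sR(R+\delta').\end{aligned}$$

In both cases, therefore,

$$\frac1s\le\frac{\sqrt d}{N}\cdot\frac{\delta'^2}{\delta}\Big(1+\frac{16U(U+1)}{\bar\xi}\Big).$$

The last flight ends at $q_0+s(A\bar v-b)$, so (5) gives $s\rho(\bar v)\le\frac32+\bar\theta$. Taking $y=\bar v$ in the definition of $\Phi_N$, we obtain

$$\Phi_N(x)\le U\delta'+W\frac{\delta'^2}{\delta},\qquad W=\frac{\frac32+\bar\theta}{3000}\Big(1+\frac{16U(U+1)}{\bar\xi}\Big). \tag{10}$$

As $N\ge2$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathbb E\bar\xi^{-2}\le(\mathbb E\xi_0^{-2/N})^N\le(\mathbb E\xi_0^{-1})^2=\pi/2 .$$

Also $\mathbb E(\frac32+\bar\theta)^2\le6.75$, and $\mathbb E[U^2(U+1)^2]\le56^2$ by (9). The Cauchy–Schwarz inequality and the independence of $\bar\theta$ and $\bar\xi$ yield

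$$\mathbb EW\le\frac{2.5+16\cdot56\sqrt{6.75\,\pi/2}}{3000}<1 .$$

Now consider the whole cycle. Let $\delta_l$ be the value of $\|g\|$ after $l$ thermal runs, and put $\kappa_l=\Phi_{2^ln}(x)/\delta_l$. The MR steps give

$$\delta_0^2\ge\|e\|^2-\|x^{(n)}-x_*\|^2=\sum_{k<n}\rho(x^{(k)})^2 .$$

Thus $\delta_0\ge\rho(x)$, as Algorithm 2 requires, and $\rho(\hat x)\le\delta_0/\sqrt n$. From $\|\hat x-x_*\|\le\|e\|$ we get

$$\|x-\hat x\|^2\le2\langle e,x-\hat x\rangle\le2\delta_0\|x-\hat x\|.$$

Since $\beta_n\ge1/\sqrt n$, the choice $y=\hat x$ shows that $\kappa_0\le3$.

Because $d_N$ increases with $N$, we have $\Phi_{2N}\le2\Phi_N$. Applied to run $l$, (10) therefore gives $\kappa_l^2\le U\kappa_l+2W\kappa_{l-1}$, and hence

$$\kappa_l^2\le U^2+4W\kappa_{l-1}.$$

The moment bounds on $U$ and $W$ hold conditionally on the earlier runs, so $\mathbb E\kappa_l^2\le49+4\,\mathbb E\kappa_{l-1}$. By induction, $\mathbb E\kappa_l^2\le100$ for every $l$. Runs after the $\ell$-th cannot decrease $\|g\|$. ∎

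*Proof of Theorem 1:* Put $e_j=x_j-x_*$ and $\Delta_j=\|e_j-e_{j+1}\|$. In both forms of step 4 of Algorithm 3,

$$\Delta_j\ge\|g_j\|,\qquad\|e_{j+1}\|^2=\|e_j\|^2-\Delta_j^2 .$$

For admissible $M$, let $B$ have the eigenvectors of $M$ and the eigenvalues $\min\{1,\mu_i/\beta_N^2\}$. For every $y$,

$$\|e_j\|_B\le\|x_j-y\|+\|y-x_*\|_M/\beta_N\le\|x_j-y\|+\rho(y)/\beta_N .$$

Let $\mathbb E_j$ denote expectation given the first $j$ cycles. If $\ell_j\ge\ell$ and $e_j\ne0$, Proposition 1 gives

$$\mathbb E_j\big[\|e_j\|_B^2/\Delta_j^2\big]\le100. \tag{11}$$

Take $M=\sigma_\infty^2I$. By Jensen's inequality, (11) implies $\mathbb E_j\Delta_j^2\ge\frac1{100}\min\{1,\sigma_\infty^2/\beta_N^2\}\|e_j\|^2$. The other cycles do not increase the error, so (a) follows.

With recycling, $e_j=(I-P_{\operatorname{span}\{g_0,\dots,g_{j-1}\}})e_0$. Hence Lemma 4 applies whenever $e_t\ne0$. Its conclusion is trivial if $e_t=0$, when the ratios after termination are read as zero. Take $\gamma_j=1/200$ if $\ell_j\ge\ell$, and $\gamma_j=0$ otherwise. By (11), each of the $T$ nontrivial factors has conditional expectation at most

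$$\frac{1+100/200^2}{1+1/200}=\frac{401}{402}.$$

Thus $\mathbb E\|e_t\|\le(401/402)^T\|e_0\|/\det B$. Since $\|e_t\|^2\le\|e_0\|\|e_t\|$, this proves (b). Part (c) follows from Lemma 1. ∎

*Proof of Corollary 1:* Let $C\ge2$. If $N$ lies between $C(n+\sqrt{\hat d}/\beta)$ and twice that number, then $d_N=O(\hat d\ln C)$ in either variant. Hence $\beta_N\le\beta$ when $C$ is a sufficiently large absolute constant. Choose $N=2^\ell n$ in this range and use the constant level $\ell$.

By (b), $T=\lceil402(L+\ln(1/\varepsilon))\rceil$ cycles suffice, and each has fewer than $2N$ row steps. If $\beta\le\sigma_\infty$, use (a) instead. The query bound follows from (c).

For the universal schedule, let $2^{\ell_j}$ be the largest power of two dividing $j+1$. The first $t=2^\ell T$ cycles include $T$ of level at least $\ell$. They make at most $2nt(1+\log_2t)=2NT(1+\log_2t)$ row steps. ∎

## IV. Examples and comparisons

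### A. The estimate stated for AGRK

Let $\mathcal U_k$ be the greedy index set of AGRK, and let $\lambda$ be the smallest of its parameters $\lambda_0,\dots,\lambda_k$. Each $\lambda_k$ lies below the smallest nonzero eigenvalue of $A_{\mathcal U_k}^TA_{\mathcal U_k}$. Theorem 1 of [12] asserts that

$$\mathbb E\|x_{k+1}-x_*\|^2_{(A_{\mathcal U_k}^TA_{\mathcal U_k})^\dagger}<\frac{4\lambda\|x_0-x_*\|^2}{\Big[\prod_{i=0}^k\big(1+\frac{\sqrt\lambda}{2|\mathcal U_i|}\big)-\prod_{i=0}^k\big(1-\frac{\sqrt\lambda}{2|\mathcal U_i|}\big)\Big]^2}. \tag{12}$$

Take the rows $(\cos\phi,\pm\sin\phi)$, $b=0$, $x_0=(0,1)^T$, and any permitted $\lambda_0>0$. Then $\mathcal U_0=\{1,2\}$ and $x_1=(\mp\sin\phi\cos\phi,\cos^2\phi)^T$. For $k=0$, the right side of (12) is $16$. The left side is at least $\cos^4\phi/(2\sin^2\phi)$, which exceeds $49$ when $\sin\phi=0.1$.

Putting the Euclidean norm on the left does not repair the statement. Start from a unit vector orthogonal to the second row and take $\lambda_k=1/2$. For small $\phi$, the sets $\mathcal U_0,\mathcal U_1,\mathcal U_2$ are singletons, so the momentum coefficients do not depend on $\phi$. Each correction is $O(\phi)$, and $\|x_3\|\to1$ as $\phi\to0$. For $k=2$, however, the right side of (12) is at most $4/9$.

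### B. Comparison with established bounds

*Greedy methods.* With $\beta=\sigma_\infty$, the plain variant without recycling replaces the MR count $\sigma_\infty^{-2}$ by $n+\sqrt n/\sigma_\infty$, up to logarithms. This holds for queries as well as row steps. It is an improvement once $1/\sigma_\infty$ exceeds $\sqrt n$ by a sufficient polylogarithmic factor.

*ARK.* With recycling, the term $\ln(1/\beta)$ can be omitted from $\hat d$ in the shifted variant. It is dominated if $1/\beta\le e^n$. Otherwise level $0$ reaches $x_*$ within $n^2<1/\beta$ row steps, because every cycle adds an independent direction. This variant therefore needs

$$O\Big(\Big(n+\frac{\sqrt{n\ln(2em/n)}}{\sigma_\infty}\Big)\ln\frac1\varepsilon\Big) \tag{13}$$

row steps. We have $n\ln(2em/n)\le2m$, $\sigma_\infty\ge\sigma_1/\sqrt m$ and $n\le m/\sigma_1$. Hence (13) is always $O((m/\sigma_1)\ln(1/\varepsilon))$, the ARK bound.

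The gain can be polynomial even for square systems. Let $A=\operatorname{diag}(A_1,I_{n-2})$, where $A_1$ is $2\times2$ with unit rows and smallest singular value $1/n$. Then $n^2\le\sigma_\infty^{-2}\le2n^2+n$. The MR and ARK bounds are both of order $n^2$ per halving, whereas (13) is of order $n^{3/2}$.

*Other sampling distributions.* For row probabilities $p$, the bound of [9] is $O(\sqrt{\nu/\mu})$ steps per halving, where $\nu\ge n$ and $\mu=\lambda_{\min}(A^T\operatorname{diag}(p)A)\le\min\{\sigma_\infty^2,1/n\}$. Thus (13) is within a factor $O(\sqrt{\ln(2em/n)})$ of that bound for the best $p$, which TGK does not have to find.

*Small singular values.* For $0\le k<n$, take $M=A^TA/m$ and $\beta=\sigma_{k+1}/\sqrt m$. The shifted variant with recycling then needs

$$O\Big(\Big(n+\frac{\sqrt{mn\ln(2em/n)}}{\sigma_{k+1}}\Big)\Big(\sum_{i\le k}\ln\frac{\sigma_{k+1}}{\sigma_i}+\ln\frac1\varepsilon\Big)\Big)$$

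row steps. Ke and Luo [24] obtain rates that are uniform in the small singular values, but their methods use an explicit approximate kernel. Block methods such as [25] remove the effect of *large* singular values, and those bounds are not comparable with ours.

## V. Conclusion

For consistent systems with unit rows and full column rank, greedy Kaczmarz iterations can be accelerated using only maximal-residual queries and $O(n)$ storage. The resulting bound is independent of $m$ and, up to logarithms, linear in $1/\sigma_\infty$. It takes the place of the estimate stated for AGRK, although it concerns a different momentum scheme. The absolute constants are large and have not been optimized, and we have not tested the algorithm numerically. Its behavior in finite precision, and the optimality of the order $\sqrt n/\sigma_\infty$ under a memory restriction, are not settled here.
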